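\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\orb}{\mathrm{orb}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Support}{\mbox{\sc Support}}

\title{Breaking Value Symmetry\\ with Random Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Walsh proved that pruning all symmetric values from the lex-leader
constraint is NP-hard, even when values come in interchangeable pairs.
We ask whether the cause is the symmetry or the choice of
representatives. For classes of any fixed size $q\geq2$, we prove that
every complete symmetry breaking constraint which treats the classes
separately is NP-hard to propagate. For pairs, however, a constraint
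with uniformly random representatives can be propagated completely in
amortized polynomial time per node of a backtracking search. The
propagator errs with exponentially small probability, and its memory
grows with the search. It follows that, unless
NP $\subseteq$ P/poly, almost no complete constraint for pairs is
NP-hard to propagate, even under non-uniform reductions. For any family
of value symmetry groups closed under adding a pair, such a propagator
exists iff a weighted count of assignments can be efficiently
approximated. Unless NP $=$ RP, this fails once classes of a large
constant size are allowed.
\end{abstract}

\section{Introduction}

Suppose we assign trucks (values) to deliveries (variables), and own
two identical trucks of each of $k$ models. A schedule then has up to
$2^k$ symmetric copies. A static symmetry breaking constraint keeps one
of them, usually the lexicographically least. Walsh \cite{walsh07}
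proved that this constraint is NP-hard to propagate for exactly this
symmetry, and concluded that symmetric leaves of a search tree are easy
to avoid whilst symmetric subtrees are not. But we are free to keep any
copy. Is the hardness unavoidable?

We give two answers. First, it is unavoidable if we deal with each
class of interchangeable values separately, for any fixed class size
and any rules within the classes (Theorem \ref{sep}). Second, and this
is our main result, it is avoidable for Walsh's own symmetry group.
If representatives are chosen uniformly at random, a backtracking
solver can prune \emph{all} symmetric values in amortized polynomial
time per node, with exponentially small probability of error
(Theorem \ref{main}). Unless NP $\subseteq$ P/poly, no reduction can
therefore extend Walsh's theorem to all constraints for pairs
(Theorem \ref{nothard}). We also characterize when random
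representatives are tractable, and show that large classes make them
intractable unless NP $=$ RP (Theorems \ref{converse} and \ref{large}).

Our propagator generates the constraint as the search proceeds and
remembers what it has generated. We do not obtain a constraint with a
short description, or a propagator that runs in polynomial space.

\section{Background}

There are $n$ variables, with values in $[m]=\{1,\ldots,m\}$, where
$m\geq2$. A \emph{box} is a product $B=D_1\times\cdots\times D_n$ of
non-empty domains. There are at most $2^{nm}$ boxes. A constraint is a
set $T\subseteq[m]^n$, and a \emph{support} in $B$ is a member of
$T\cap B$. To enforce \emph{generalized arc consistency} (GAC), we
delete from each $D_i$ the values which no support gives to the $i$th
variable. This takes at most $nm$ tests of whether a sub-box has a
support. Conversely, enforcing GAC tells us if $B$ has a support.

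A group $G$ of value symmetries is a permutation group on $[m]$, given
by at most $m$ generators. It acts on an assignment $w\in[m]^n$ one
coordinate at a time, and $\orb(w)$ is the orbit of $w$. We call $T$
\emph{complete} iff it contains exactly one assignment from each orbit.
Stabilizer chains give the size of $\orb(w)$, its lexicographically
least member and a uniformly random member in polynomial time
\cite{seress}. Values fall into \emph{interchangeable classes} iff $G$
is the product of the symmetric groups on the classes. We speak of
\emph{interchangeable pairs} when each class has size at most two.

An \emph{FPRAS} for a positive function is a randomized algorithm which
estimates it within a factor $e^{\pm\delta}$ with probability at least
$1-\eta$, in time polynomial in the input size, $1/\delta$ and
$\log(1/\eta)$.

\section{Separable methods}

Suppose there are $k\geq2$ classes, each a copy of $[q]$. The
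\emph{projection} of an assignment onto class $j$ is its restriction to
the variables which take a value in that class. A constraint is
\emph{separable} iff there are sets $F_1,\ldots,F_k$ of partial
assignments such that it holds exactly when the $j$th projection is in
$F_j$ for every $j$. The lex-leader constraint is separable. So is
value precedence with a different variable order for each class. So is
ordering the values in each class by frequency, with ties broken by any
rule that looks only at that class.

If $T$ is complete and separable, each $F_j$ has exactly one member in
each orbit of partial assignments. Indeed, any partial assignment is
the $j$th projection of some $w$, and $|T\cap\orb(w)|=1$ is the product
of the corresponding counts over the classes.

We will show that every such $F=F_j$ contains a hard gadget. Take a
partial assignment $u$, split its indices into sets $P$ and $Q$, and
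pick $e\in Q$. Call $S\subseteq Q$ \emph{allowed} iff the restriction of
$u$ to $P\cup S$ is in $F$. We have a \emph{gap} iff $|Q|\geq3$, both
$\emptyset$ and $Q$ are allowed, and one of the following holds:
\begin{description}
\item[(A)] every non-empty allowed set contains $e$;
\item[(B)] the only allowed set containing $e$ is $Q$.
\end{description}
We use the same definition for a set $F$ of strings, where restricting
a string means taking a subsequence.

\begin{mylemma}\label{gap}
Let $q\geq2$. If $F$ contains exactly one string from each orbit of
strings of length at most 6 over $[q]$, then $F$ has a gap.
\end{mylemma}
\myproof
The empty string is in $F$. Suppose there is no gap. Then two rules
hold for every string $z\notin F$.
\begin{description}
\item[(R1)] If inserting a letter into $z$ gives a member of $F$, then so
does deleting some letter.
\item[(R2)] If deleting a letter from $z$ gives a member of $F$, then any
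occurrence of $z$ as a subsequence of some $y\in F$ extends, by one more
letter of $y$, to a member of $F$.
\end{description}
If (R1) fails, let $u$ be the longer string, $e$ the inserted position
and $P$ a maximal set of positions of $z$ which spell a member of $F$.
This is a gap of type (A). If (R2) fails, let $u$ be a minimal
subsequence of $y$ in $F$ which contains the occurrence, $e$ the deleted
position and $P$ the rest of the occurrence. This is a gap of type (B).

Let $a$, $bb$ and $cd$ be the members of lengths one and two, where
$c\neq d$. Applying (R2) to single letters gives:
\begin{description}
\item[(R3)] In a member of $F$, each occurrence of a letter other than
$a$ lies in a subsequence $bb$ or $cd$.
\end{description}
A member without repeated letters thus uses only $a$, $c$ and $d$.
Hence $q\leq3$.

Suppose $q=3$. Then $a$, $c$ and $d$ are distinct. If $b=a$, the member
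with pattern $xyx$ contains $cd$, so it is $cdc$ or $dcd$. Both violate
(R3). If $b\neq a$, (R3) shows that no member of length three has exactly
two $a$'s. By (R2) with $z=aa$, no member at all has exactly two $a$'s.
But the member with pattern $xxyyzz$ does.

Suppose $q=2$. Name the letters 0 and 1 with $a=0$. Reversing all
strings if necessary, $01\in F$ and $10\notin F$. By (R3), $100\notin F$,
so $011\in F$. By (R1), $11\in F$, so $00\notin F$. No single deletion
from $100$ is in $F$, so (R1) excludes $0100$, $1100$ and $1001$. Hence
$1011$, $0011$ and $0110$ are in $F$. Applying (R2) to $10$ in $1011$
gives $101\in F$, so $010\notin F$. Applying it to $00$ in $0011$ gives
$001\in F$, so $110\notin F$. Now (R2) fails for the final $10$ of $0110$.
\myqed

The rules may vary with the class and with the indices of the
variables, so we still have to connect many gaps together. We use
dependent random choice, following Conlon, Fox and Sudakov \cite{cfs}.

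\begin{mylemma}\label{embed}
Fix $d$ and $\delta>0$. There is a constant $C$ for which the following
takes polynomial time. We are given $E\subseteq[n]^d$ with
$|E|\geq\delta n^d$, and a $d$-partite $d$-uniform hypergraph $H$ with $v$
vertices and maximum degree at most 3, where $n\geq Cv^2$. We output an
injection of its vertices into $[n]$ which maps each edge, ordered by
part, into $E$.
\end{mylemma}
\myproof
We use induction on $d$. The case $d=1$ is immediate. Otherwise, call
$y$ a neighbour of $x\in[n]^{d-1}$ iff $(x,y)\in E$. Choose $t=6d+2$
independent uniform elements of $[n]$, and let $E'$ contain those $x$
which have all of them as neighbours. By convexity, the expected
density of $E'$ is at least $\delta^t$. Its density is thus at least
$\delta^t/2$ with probability at least $\delta^t/2$.

Three tuples, not necessarily distinct, with fewer than $\sqrt n$
common neighbours all lie in $E'$ with probability at most $n^{-t/2}$.
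So $E'$ contains three such tuples with probability at most $1/n$. For
large $n$, some choice gives a dense $E'$ without them, and we find it by
trying all $n^t$ choices. Delete the last part of $H$ and embed the rest
into $E'$. Each deleted vertex then has at least $\sqrt n\geq v$ possible
images, so we can place these vertices greedily.
\myqed

\begin{mytheorem}\label{sep}
Fix $q\geq2$. For each $n$ and $k$, let $T_{n,k}$ be any complete
separable constraint on $n$ variables and $k$ classes of size $q$.
Enforcing GAC on these constraints is NP-hard under polynomial-time
Turing reductions.
\end{mytheorem}
\myproof
We take $k=n+1$. One support test decides if a partial assignment is in
$F_j$: fix its variables, and give every other variable the whole of
some other class as its domain.

For a class $j$ and $h\leq6$, colour each set of $h$ indices by the
strings which $F_j$ accepts on it. By Ramsey's theorem, there is a
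constant $R=R(q)$ such that any $R$ indices include six on which this
colour depends only on $h$. By Lemma \ref{gap}, any $R$ indices therefore
carry a gap of $F_j$. The \emph{shape} of a gap consists of its string of
values, the places of $P$, $Q$ and $e$ in that string, and its type.
There are boundedly many shapes of length at most 6. So one shape, of
length $h$ say, occurs for a constant fraction of the pairs formed by
a class $j\leq n$ and a set of $R$ indices.

Let $E$ contain those $(i_1,\ldots,i_h,j)\in[n]^{h+1}$ for which
$i_1<\cdots<i_h$ carry a gap of $F_j$ with this shape. Any $h$ indices
lie in a fraction $\binom Rh/\binom nh$ of the sets of size $R$. Hence
$|E|\geq\delta n^{h+1}$ for all $n\geq R$, where $\delta>0$ depends only
on $q$. Polynomially many support tests find such a shape and list $E$.

We reduce from 3-dimensional matching in which each element is in one,
two or three triples. This is NP-complete \cite{gj}. By copying a
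coordinate, we turn it into $|Q|$-dimensional matching, with one part
of $s$ elements for each position in $Q$. Add to each tuple a private
vertex for each position in $P$, and another for the class. The
resulting hypergraph has at most seven vertices per tuple, whatever the
shape. So we can fix a polynomial $n$ in advance and embed it into $E$ by
Lemma \ref{embed}. Each tuple now has its own class and a gap $u$ in that
class, and each element has its own variable.

Fix the variables in each copy of $P$ as $u$ prescribes. The variable of
an element gets one value for each tuple containing it, namely that
prescribed by the tuple's gap. All remaining variables get class $n+1$
as their domain. There is a support iff we can hand each element to
one of its tuples so that every tuple receives an allowed set.

A perfect matching does this. Conversely, suppose it can be done. For
type (A), at most $s$ tuples receive anything, as each needs an element
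from part $e$. They receive $s|Q|$ elements in all, so they form a perfect
matching. For type (B), the $s$ tuples which receive an element from
part $e$ receive all their elements, and again form a perfect matching.
\myqed

The case $q=2$ includes Walsh's constraint. To escape the hardness, the
representative in one class must depend on what happens in the others,
even though the group acts on the classes independently.

\section{Random representatives}

The \emph{random constraint} for $G$ picks a member of each orbit
uniformly and independently. It is thus uniform among all complete
constraints. The expected number of supports in a box is its \emph{mass}
\[
Z(B)=\sum_{w\in B}\pi(w),\qquad \pi(w)=1/|\orb(w)|.
\]

We cannot write the random constraint down, but a solver sees a
constraint only through its propagator. Consider a randomized
algorithm with memory, which is given $G$, $n$ and $\epsilon$ and then
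answers a finite sequence of calls. Each call supplies a box. We say
it is an \emph{efficient propagator} for the random constraint iff:
\begin{enumerate}
\item For every solver, even one which reads the propagator's memory, the
run can be coupled with a random constraint $T$, independent of the
solver's own coins, so that with probability at least $1-\epsilon$ every
call enforces GAC on $T$.
\item Any $N$ calls take time polynomial in $N$, $n$, $m$ and
$\log(1/\epsilon)$.
\end{enumerate}
The first condition makes the method static. A dynamic method could
pick representatives to suit the calls, and promise a support whenever
a box meets an orbit it has not yet seen. Here, a given box $B$ survives
with probability at most $Z(B)+\epsilon$ even at the first call.

The calls form a \emph{search tree} iff each call but the first names an
earlier one as its parent, its box is a proper subset of its parent's,
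and each call has at most $m$ children, with disjoint boxes. This covers
backtracking with binary or $m$-way branching, any heuristics and any
other propagators.

\begin{mytheorem}\label{prop}
If the mass has an FPRAS on a family of value symmetry groups, then the
random constraint has an efficient propagator on that family. Moreover,
$N$ calls which form a search tree take
$N\cdot\mathrm{poly}(n,m,\log(1/\epsilon))$ time.
\end{mytheorem}
\myproof
Put $K=nm+4+\lceil\ln(1/\epsilon)\rceil$. Draw the random bits of the FPRAS
once, for accuracy $1/(3n)$ and failure probability $2^{-nm}\epsilon/3$.
This gives a polynomial-time function $\hat Z$. With probability at least
$1-\epsilon/3$, it is within a factor $e^{\pm1/(3n)}$ of $Z$ on every box.
Assume that it is. We first allow exact arithmetic with real numbers.

Take a Poisson process of points $(w,s)\in[m]^n\times[0,\infty)$, in which
$w$ arrives at rate $\pi(w)$. Each orbit then has arrivals at rate 1. Let
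$T$ contain the first assignment to arrive in each orbit. This assignment
is uniform in its orbit and independent of its arrival time, and
different orbits are independent. So $T$ is the random constraint.

We generate the process lazily. To \emph{reveal} a region
$A\times[0,\tau]$, we draw a fresh copy of the process on it, discard the
points which lie in regions revealed earlier, and store the rest. A
Poisson process is independent on disjoint regions. Hence, even if each
region depends on the points stored so far, this has the same
distribution as inspecting a process drawn in advance.

We need to draw fresh copies when $A$ is an orbit or a box. For an
orbit, we draw a Poisson number of points with mean $\tau$, each with a
uniform member and a uniform time. For a box $B$, we propose an
assignment by fixing the variables in turn, choosing each value with
probability proportional to $\hat Z$ of the resulting sub-box. We can
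compute the probability $\rho(w)$ of proposing $w$. Since mass is additive,
$\rho(w)\geq e^{-2/3}\pi(w)/Z(B)$, and so $\pi(w)\leq3\hat Z(B)\rho(w)$.
Draw a Poisson number of proposals with mean $3\hat Z(B)\tau$, give each a
uniform time, and keep $w$ with probability $\pi(w)/(3\hat Z(B)\rho(w))$.
The points kept form a Poisson process with exactly the rates $\pi(w)$.

Call $B$ \emph{light} iff $\hat Z(B)\leq4K$, and \emph{heavy} otherwise. Put
$\tau_B=K$ if $B$ is light, and $\tau_B=4K/\hat Z(B)<1$ if it is heavy.
We test $B$ for a support as follows.
\begin{enumerate}
\item Reveal $B\times[0,\tau_B]$.
\item For each point $(w,s)$ in this region, reveal $\orb(w)\times[0,K]$.
\item Answer yes iff one of these points $(w,s)$ is the first in its orbit.
\end{enumerate}
We record what has been done, so each box and each orbit is revealed at
most once. A call enforces GAC with at most $nm$ tests.

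An answer of yes is always right. Each orbit has an arrival by time $K$
except with probability $e^{-K}$. If they all do, every light box is
answered correctly. Now let $B$ be heavy. The first arrival of an orbit
$O$ lies in $B\times[0,\tau_B]$ with probability
$(1-e^{-\tau_B})|O\cap B|/|O|$. This happens for no orbit with probability
at most
\[
\exp\bigl(-(1-e^{-\tau_B})Z(B)\bigr)\leq\exp\bigl(-\tau_BZ(B)/2\bigr)\leq e^{-K}.
\]
Otherwise the test finds a support.

The number of points in a revealed region, and the number drawn when
revealing it, are Poisson with mean at most $12K^2$. By Markov's inequality
applied to its exponential, each exceeds $25K^2$ with probability at most
$\exp(12(e-1)K^2-25K^2)\leq e^{-K}$. The propagator gives up if this
happens, or if an inaccurate $\hat Z$ makes a step undefined. We have
listed three bad events for each box and three for each orbit. Their
total probability is at most $6\cdot2^{nm}e^{-K}\leq\epsilon/3$. This bound
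covers all boxes at once, so it holds however the calls are chosen.

Real numbers are not needed. A whole run makes $2^{O(K)}$ random choices.
Each time drawn has conditional density at most $m^n$, and is compared
only with other times and with the thresholds $\tau_B$ and $K$. With $O(K)$
bits of precision, the run therefore agrees with the exact one except
with probability $\epsilon/3$. This proves the first condition.

Each test draws $O(K^4)$ points. Scanning all earlier regions and points
gives a time of $N^2\cdot\mathrm{poly}(K)$, which proves the second
condition. For a search tree we can do better. Keep the tested boxes in
a trie. Keep the revealed orbits, and the stored points of each orbit,
in a trie indexed by the least member of the orbit. The calls whose
boxes contain a given $w$ form a path of at most $nm$ nodes. To see if
$(w,s)$ is in an earlier region, we look up its orbit and check the tests
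along this path. Each call also keeps a list of the stored points in
its box. A new call filters the list of its parent, and a new point joins
the lists along its path. A point is thus scanned only by the calls on its
path and by their children. It costs $\mathrm{poly}(K)$ time over the whole
run.
\myqed

\section{Interchangeable pairs}

It remains to approximate the mass. With $k$ pairs, an assignment which
uses $r$ of them has weight $2^{-r}$. Finding the heaviest assignment in a
box is the hitting set problem, and is NP-hard. Nevertheless, we can
estimate the total weight.

The proof covers slightly more than pairs. A \emph{swap group} is
generated by $k$ involutions which move disjoint sets of values
$V_1,\ldots,V_k$. Interchangeable pairs are the case $|V_j|=2$.

\begin{mytheorem}\label{fpras}
The mass has an FPRAS on swap groups.
\end{mytheorem}
\myproof
We may assume $k\geq1$. For $U\subseteq[k]$, let
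$D_i^U=D_i\setminus\bigcup_{j\in U}V_j$ and $W(U)=\prod_i|D_i^U|$. An
assignment which meets $r$ of the sets $V_j$ has an orbit of size $2^r$, and
is counted by $W(U)$ for $2^{k-r}$ sets $U$. Hence
\[
Z(B)=2^{-k}\sum_{U\subseteq[k]}W(U).
\]
We will sample from the distribution $\mu(U)\propto W(U)$. Its support is
closed under subsets. For $U$ in the support and distinct $j,l\notin U$, write
$r_j=W(U+j)/W(U)$ and $r_{jl}=W(U+j+l)/W(U)$. Consider the Markov chain which
removes each $j\in U$ at rate 1, and adds each $j\notin U$ at rate $r_j\leq1$.
It is irreducible and reversible for $\mu$. Its generator is $L=\sum_jL_j$,
where
\[
L_jf(U)=\begin{cases}
f(U-j)-f(U)&\text{if }j\in U,\\
r_j\,(f(U+j)-f(U))&\text{if }j\notin U.
\end{cases}
\]
We bound its spectral gap by the Bochner method of Boudou
{\it et al.} \cite{bcdp}.

Take any real function $f$, extended arbitrarily outside the support. Write
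$a_j=f(U+j)-f(U)$ and $c=f(U+j+l)-f(U+j)-f(U+l)+f(U)$. Grouping $U$ with
$U+j$ gives
\begin{align*}
-\Ex_\mu[f\,Lf]&=\sum_U\mu(U)\sum_{j\notin U}r_ja_j^2,\\
\Ex_\mu[(L_jf)^2]&=\sum_{U\not\ni j}\mu(U)\,(r_j^2+r_j)\,a_j^2.
\end{align*}
The four states $U$, $U+j$, $U+l$ and $U+j+l$ contribute to
$\Ex_\mu[L_jf\,L_lf]$ the amount $\mu(U)$ times
\begin{multline*}
r_jr_la_ja_l-r_{jl}a_j(a_l+c)-r_{jl}a_l(a_j+c)+r_{jl}(a_j+c)(a_l+c)\\
=(r_jr_l-r_{jl})a_ja_l+r_{jl}c^2.
\end{multline*}
Dropping non-negative terms, we obtain
\begin{equation}\label{bochner}
\Ex_\mu[(Lf)^2]\geq\sum_U\mu(U)\Bigl(\sum_jr_ja_j^2
+\sum_{j\neq l}(r_jr_l-r_{jl})a_ja_l\Bigr).
\end{equation}
Here $j$ and $l$ lie outside $U$, and the last sum is over ordered pairs.

Fix $U$. Indices with $r_j=0$ contribute nothing, so we omit them. Let
$p_{ij}=|D_i^U\cap V_j|/|D_i^U|$. Then $\sum_jp_{ij}\leq1$. As $r_j>0$, we also
have $p_{ij}\leq1-1/m$. Put $o_{ij}=p_{ij}/(1-p_{ij})$. We have
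\[
r_j=\prod_i(1-p_{ij}),\qquad
r_{jl}=\prod_i(1-p_{ij}-p_{il})=r_jr_l\prod_i(1-o_{ij}o_{il}).
\]
Each $o_{ij}o_{il}$ lies in $[0,1]$, so
$0\leq r_jr_l-r_{jl}\leq r_jr_l\sum_io_{ij}o_{il}$. Let
$y_{ij}=r_j|a_j|/(1-p_{ij})$. Using $y_{ij}y_{il}\leq(y_{ij}^2+y_{il}^2)/2$ and
$\sum_{l\neq j}p_{il}\leq1-p_{ij}$, we get
\begin{align*}
\Bigl|\sum_{j\neq l}(r_jr_l-r_{jl})a_ja_l\Bigr|
&\leq\sum_i\sum_{j\neq l}p_{ij}p_{il}\,y_{ij}y_{il}\\
&\leq\sum_i\sum_jp_{ij}(1-p_{ij})\,y_{ij}^2
=\sum_jr_ja_j^2\Bigl(r_j\sum_io_{ij}\Bigr).
\end{align*}

Now $r_j\sum_io_{ij}$ is the probability that exactly one of $n$ independent
events occurs, where the $i$th has probability $p_{ij}$. We claim it is at
most $\beta=1-1/m$. Add the events one at a time. If this probability is
$x\leq\beta$ and the next event has probability $p\leq\beta$, it becomes at most
$x(1-p)+(1-x)p$. This is affine in each argument, so it is largest at a
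corner of $[0,\beta]^2$. As $\beta\geq1/2$, it is at most $\beta$ at every corner.

Substituting into (\ref{bochner}) gives
$\Ex_\mu[(Lf)^2]\geq-\Ex_\mu[f\,Lf]/m$. Taking $f$ to be an eigenfunction, we see
that every non-zero eigenvalue of $-L$ is at least $1/m$. The lazy discrete
chain $I+L/(2k)$ thus has spectral gap at least $1/(2km)$. Since
$\mu(\emptyset)\geq2^{-k}$, the usual spectral bound \cite{ds} puts it within
total variation distance $2^{k/2}e^{-t/(2km)}$ of $\mu$ after $t$ steps from
$\emptyset$.

Finally, let $S_j=\sum_{U\subseteq[j]}W(U)$, so that $S_0=|B|$ and
$Z(B)=2^{-k}S_k$. The ratio $S_{j-1}/S_j$ is the probability that $j\notin U$
under the distribution $\mu$ for the first $j$ involutions. It is at least
$1/2$, because $W(U+j)\leq W(U)$. By Hoeffding's inequality, polynomially many
samples estimate each ratio within a factor $e^{\pm\delta/k}$ with probability
at least $1-\eta/k$. Combining the $k$ estimates gives $Z(B)$.
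\myqed

Theorems \ref{prop} and \ref{fpras} together give our main result.

\begin{mytheorem}\label{main}
For interchangeable pairs, and more generally for swap groups, the random
constraint has an efficient propagator. With probability at least
$1-\epsilon$, it enforces GAC throughout a search tree of $N$ calls, using
$N\cdot\mathrm{poly}(n,m,\log(1/\epsilon))$ time and memory.
\end{mytheorem}

Unless the propagator errs, the solver loses no orbit of solutions, finds
no orbit twice, and never branches below a node whose box has no
representative. The number of pairs is unrestricted.

There is also a consequence for constraints which are fixed once and for
all. Choose independently, for each $n$, $m$ and $k\leq m/2$, a random constraint
on $n$ variables and $m$ values, the first $2k$ of which form $k$ pairs. Call
this family $\mathcal T$. Let $\Support(\mathcal T)$ be the problem of deciding if a
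box has a support, given $k$ and the $n\times m$ table of the domains.

\begin{mytheorem}\label{nothard}
Let $A$ be a language outside P/poly. With probability 1, $A$ has no
polynomial-size circuits with oracle gates for $\Support(\mathcal T)$. Hence,
unless NP $\subseteq$ P/poly, enforcing GAC on almost every family of complete
constraints for interchangeable pairs is not NP-hard, even under non-uniform
Turing reductions.
\end{mytheorem}
\myproof
Suppose such circuits exist with positive probability. Then they do so
for some fixed polynomial bound on their size. Fix an input length $s$.
There are $2^{\mathrm{poly}(s)}$ circuits within the bound. So one circuit $C$
is correct on all inputs of length $s$ with probability at least $2^{-a}$,
where $a=\mathrm{poly}(s)$.

Answer the oracle gates of $C$ with the propagator of Theorem \ref{prop}. We
use one copy for each of the polynomially many triples $(n,m,k)$ that $C$ can
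mention, with total error at most $2^{-a-1}$. The copies use independent point
processes, so together they are coupled with $\mathcal T$. Run $C$ on $2a+3$
inputs in succession, keeping the memory between runs.

Suppose that, for every state of the memory which can occur before one of
these runs, there is an input on which the run errs with probability
more than $1/3$. A solver which reads the memory can always choose such an
input. All the runs are then correct with probability at most
$(2/3)^{2a+3}<2^{-a-1}$. But the coupling shows that they are all correct with
probability at least $2^{-a}-2^{-a-1}$, a contradiction.

There is therefore a state of polynomial size from which one run decides any
input of length $s$ with error at most $1/3$. We take this state as advice.
Repeat the run independently from it and take a majority, until the error is
below $2^{-s}$. Some fixed choice of random bits is then correct on all inputs.
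Hence $A$ is in P/poly.
\myqed

\section{Larger classes}

The use of approximate counting was no accident. Call a family of groups
\emph{closed under adding a pair} iff we can always add two new values
together with the transposition that swaps them.

\begin{mytheorem}\label{converse}
On a family of value symmetry groups closed under adding a pair, the random
constraint has an efficient propagator iff the mass has an FPRAS.
\end{mytheorem}
\myproof
One direction is Theorem \ref{prop}. For the other, take a box $B$ and an
accuracy $\delta\leq1$. Let $b=\lceil\log_2(m^n/\delta)\rceil+10$. Add $b$ new pairs,
and $b$ new variables, each fixed to a value from a different new pair. Add
$t$ more variables whose domain is the first new pair. The resulting box $B_t$
has mass $2^{t-b}Z(B)$, and contains at most a fraction $2^{-b}$ of any orbit. It
has no support with probability $\theta_t=\prod_O(1-|O\cap B_t|/|O|)$. Hence
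\[
2^{t-b}Z(B)\leq-\ln\theta_t\leq2^{t-b}Z(B)/(1-2^{-b}).
\]
As $m^{-n}\leq Z(B)\leq m^n$, we have $\theta_0>0.99$ and $\theta_{2b}<0.01$.

Independent runs of the propagator, each with a single call and error
$\delta/2000$, estimate all of $\theta_0,\ldots,\theta_{2b}$ within $\delta/1000$ with the
required confidence. Take the first $t$ whose estimate $\hat\theta_t$ is at most
$1/2$. The mass doubles at each step, so $0.24\leq\theta_t\leq0.51$. Thus
$-2^{b-t}\ln\hat\theta_t$ is within a factor $e^{\pm\delta}$ of $Z(B)$.
\myqed

This shows that Theorem \ref{main} needs some limit on the size of the classes.

\begin{mytheorem}\label{large}
There is a constant $q$ such that, unless NP $=$ RP, the random constraint has
no efficient propagator for interchangeable classes of size at most $q$.
\end{mytheorem}
\myproof
For some $\gamma>0$, it is NP-hard to estimate the size $c$ of a smallest vertex
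cover within a factor $1+\gamma$ in graphs of maximum degree 3 \cite{cc}. Given
such a graph, take a class of size $q$ for each vertex and a variable for each
edge. Its domain holds the first value from the class of each endpoint. An
assignment which uses $r$ classes has an orbit of size $q^r$, and the least
possible $r$ is $c$. There are at most $3c$ edges. Hence
$q^{-c}\leq Z(B)\leq8^cq^{-c}$.

An estimate of $Z(B)$ within a factor 2 thus gives $c$ with relative error at
most $4/\log_2q$. For large $q$, Theorem \ref{converse} turns an efficient
propagator into a proof that NP $\subseteq$ BPP, which implies NP $=$ RP.
\myqed

\section{Related work}

Crawford {\it et al.} introduced lex-leader constraints \cite{clgr}. Law and
Lee defined value precedence \cite{ll}, and Roney-Dougal {\it et al.} broke
value symmetry dynamically \cite{getree}. Walsh gave a complete propagator for
precedence which is exponential in the number of classes \cite{walsh06}, proved
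the problem NP-hard \cite{walsh07}, and surveyed its parameterized complexity
\cite{walsh10}.

The closest work asks if other representatives can help. Narodytska and Walsh
showed that, for each ordering with efficient ranking and unranking, some
group makes it NP-hard to recognize least assignments \cite{nw}. Their group
depends on the ordering, and need not consist of value symmetries. Anders,
Brenner and Rattan showed that efficiently generating any complete predicate
for row and column symmetry would put graph isomorphism in coNP \cite{abr}.
Both results concern checking a full assignment, which is easy for the
lex-leader under value symmetry. Heller {\it et al.} vary the symmetry breaking
constraints at random between restarts \cite{hpsy}, whereas we make an
independent choice in every orbit.

Several of our tools come from elsewhere. Rules (R1) and (R2) are cases of the
delta-matroid exchange axiom, whose failure Feder used to prove hardness
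\cite{feder}. An efficient propagator is a stateful implementation of a huge
random object, in the sense of Bogdanov and Wee \cite{bw}, who built on
Goldreich, Goldwasser and Nussboim \cite{ggn}. Maddison, Tarlow and Minka
generate a related process lazily over nested regions \cite{astar}. The
rejection step in Theorem \ref{prop} and the passage from sampling to counting
follow Jerrum, Valiant and Vazirani \cite{jvv}. Theorem \ref{nothard} handles
advice by running many instances in succession, as is done for random oracles
in cryptography \cite{cglq}.

For a box invariant under $G$, the mass is the number of orbits in it. Jerrum
proposed sampling orbits by a Markov chain \cite{jerrum}. The sum in Theorem
\ref{fpras} resembles those for sink-free orientations \cite{sinkfree} and
weighted edge covers \cite{clv}. Those models penalize an unused vertex, whilst
ours rewards an unused class.

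\section{Conclusion}

For interchangeable pairs, the NP-hardness of pruning all symmetric values
depends on which representatives we keep. Every complete separable constraint
is NP-hard to propagate. Yet a uniformly random complete constraint can be
propagated, with high probability, in amortized polynomial time per search
node, given memory that grows with the search. Two questions remain open. Does
some complete constraint for pairs have a polynomial-time propagator which
keeps no memory between calls? And for large interchangeable classes, where
both separable and uniformly random choices are intractable, does some other
distribution of representatives succeed?

\begin{thebibliography}{99}

\bibitem{sinkfree} K. Anand, G. Freifeld, H. Guo, C. Wang, J. Wang.
Sink-free orientations: a local sampler with applications.
arXiv:2502.05877, 2025.

\bibitem{abr} M. Anders, S. Brenner, G. Rattan.
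The complexity of symmetry breaking beyond lex-leader.
CP 2024. arXiv:2407.04419.

\bibitem{bw} A. Bogdanov, H. Wee.
A stateful implementation of a random function supporting parity queries
over hypercubes. RANDOM 2004.

\bibitem{bcdp} A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta.
Spectral gap estimates for interacting particle systems via a Bochner-type
identity. J. Functional Analysis 232, 2006.

\bibitem{clv} Z. Chen, K. Liu, E. Vigoda.
Spectral independence via stability and applications to Holant-type problems.
FOCS 2021. arXiv:2106.03366.

\bibitem{cc} M. Chleb\'{\i}k, J. Chleb\'{\i}kov\'a.
Complexity of approximating bounded variants of optimization problems.
Theoretical Computer Science 354, 2006.

\bibitem{cglq} K.-M. Chung, S. Guo, Q. Liu, L. Qian.
Tight quantum time-space tradeoffs for function inversion. FOCS 2020.

\bibitem{cfs} D. Conlon, J. Fox, B. Sudakov.
Ramsey numbers of sparse hypergraphs.
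Random Structures and Algorithms 35, 2009.

\bibitem{clgr} J. Crawford, M. Ginsberg, E. Luks, A. Roy.
Symmetry-breaking predicates for search problems. KR 1996.

\bibitem{ds} P. Diaconis, D. Stroock.
Geometric bounds for eigenvalues of Markov chains.
Annals of Applied Probability 1, 1991.

\bibitem{feder} T. Feder.
Fanout limitations on constraint systems.
Theoretical Computer Science 255, 2001.

\bibitem{gj} M. Garey, D. Johnson.
Computers and Intractability. Freeman, 1979. Problem SP1.

\bibitem{ggn} O. Goldreich, S. Goldwasser, A. Nussboim.
On the implementation of huge random objects. FOCS 2003.

\bibitem{hpsy} D. Heller, A. Panda, M. Sellmann, J. Yip.
Model restarts for structural symmetry breaking. CP 2008.

\bibitem{jerrum} M. Jerrum.
Uniform sampling modulo a group of symmetries using Markov chain simulation.
In Expanding Graphs, DIMACS Series 10, 1993.

\bibitem{jvv} M. Jerrum, L. Valiant, V. Vazirani.
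Random generation of combinatorial structures from a uniform distribution.
Theoretical Computer Science 43, 1986.

\bibitem{ll} Y.C. Law, J.H.M. Lee.
Global constraints for integer and set value precedence. CP 2004.

\bibitem{astar} C. Maddison, D. Tarlow, T. Minka.
A* sampling. NIPS 2014.

\bibitem{nw} N. Narodytska, T. Walsh.
Breaking symmetry with different orderings. CP 2013. arXiv:1306.5053.

\bibitem{getree} C. Roney-Dougal, I. Gent, T. Kelsey, S. Linton.
Tractable symmetry breaking using restricted search trees. ECAI 2004.

\bibitem{seress} \'A. Seress.
Permutation Group Algorithms. Cambridge University Press, 2003.

\bibitem{walsh06} T. Walsh.
Symmetry breaking using value precedence. ECAI 2006. arXiv:0903.1136.

\bibitem{walsh07} T. Walsh.
Breaking value symmetry. CP 2007. arXiv:0903.1146.

\bibitem{walsh10} T. Walsh.
Parameterized complexity results in symmetry breaking.
IPEC 2010. arXiv:1009.1174.

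\end{thebibliography}
\end{document}
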